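# Analytic rules with doubly exponentially many premises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many premises a geometric rule of the labelled calculus G3K may need in order to capture an analytic inductive axiom of classical modal logic. For $k\ge2$, we construct an analytic inductive formula $\varphi_k$ of length $O(k)$ with the following property. Every extension of G3K by geometric rules, in the vocabulary $R,=$, which proves exactly the theorems of $\mathsf K\oplus\varphi_k$ has a rule with at least $2^{2^k}$ premises. This number is attained. The extension may have infinitely many rules, and need not define the frames of $\varphi_k$. For analytic inductive formulas with $N$ occurrences of variables and constants, we show that the worst case is $2^{\Theta(3^{N/3})}$. Finally, we give an inductive formula on which the algorithm SCAN cannot reverse Skolemization.

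**Contents.** 1 Introduction · 2 Preliminaries · 3 An upper bound via unfolding · 4 A lower bound for all geometric calculi · 5 Short axioms with wide rules · 6 SCAN is not successful on all inductive axioms · 7 Conclusions and future work

## 1 Introduction

Negri's labelled calculus G3K [15] remains cut-free when it is extended with *geometric rules*. Each such rule expresses a first-order frame condition, and has one premise for each disjunct in the consequent of that condition. De Domenico, Greco and Palmigiano [7] introduced the algorithm MASSA, which computes a geometric rule directly from a definite analytic inductive formula. They prove it correct by comparison with the algorithm SCAN [10], which they show to be successful on the same formulas.

These results leave open how large the rules have to be. A large output of MASSA would not settle the matter, since one logic has many calculi. A better algorithm might replace one wide rule by several narrow ones. It might also target a smaller class of frames with the same logic, using additional worlds and edges to store intermediate information.

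In the present paper, we show that none of this helps in the worst case. The *premise number* $\operatorname{pn}(\varphi)$ is the least $m$ such that G3K, extended with some set of geometric rules in $R,=$ having at most $m$ premises each, proves exactly the theorems of $\mathsf K\oplus\varphi$. Our main result, Theorem 5.4, has two parts.

1. For each $k\ge2$, there is an analytic inductive formula $\varphi_k$ of length $O(k)$ with $\operatorname{pn}(\varphi_k)=2^{2^k}$. In each such calculus for its logic, every derivation of $\varphi_k$ uses a rule with at least that many premises, even if cut is allowed.
2. For $N\ge29$, the largest premise number of an analytic inductive formula with at most $N$ occurrences of variables and constants lies between $2^{3^{N/3-9}}$ and $2^{3^{N/3+3}}$.

Thus every algorithm which turns analytic inductive axioms into geometric calculi in this vocabulary has doubly exponential output in the worst case.

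The other algorithm studied in [7] has a limit too. It is conjectured in [7, Section 7.1] that SCAN is successful on all inductive formulas. With unskolemization understood in the usual way, we refute this by an example in two variables.

**Structure of the paper.** Section 2 fixes definitions and recalls the results we use. Section 3 proves the upper bound. Section 4 derives a lower bound from any antichain of marked trees, and Section 5 describes very large antichains by short axioms. Section 6 treats SCAN, and Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Geometric labelled calculi

Formulas are built from variables, $\top$ and $\bot$ by $\neg,\wedge,\vee,\to,\Diamond,\Box$. We write $\mathsf K\oplus\varphi$ for the least normal modal logic containing $\varphi$, and $\|\varphi\|$ for the number of occurrences of variables and constants in $\varphi$.

In a frame, $x$ *sees* $y$ if $xRy$. A *dead end* is a point which sees nothing. A point is *$n$-high* if it satisfies $\Diamond^n\top$. A *homomorphism* of frames is a map preserving $R$. In the *product* of two frames, $(v,w)R(v',w')$ iff $vRv'$ and $wRw'$.

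A *primitive positive* (pp) formula is an existentially quantified conjunction of atoms $xRy$ and $x=y$. Such formulas are preserved by homomorphisms. If one holds of $\bar v$ in a frame and of $\bar w$ in another, then it holds of the tuple of pairs in their product.

A *geometric axiom with $m$ disjuncts*, where $m\geq0$, is a sentence
$$\forall\bar x\,\big(P(\bar x)\to M_1(\bar x)\vee\dots\vee M_m(\bar x)\big),$$
where $P$ is a conjunction of atoms and each $M_j$ is pp. Its geometric rule has $m$ premises. The $j$-th premise adds the atoms of $M_j$ to the conclusion, with eigenvariables in place of the bound variables.

For a set $\Gamma$ of geometric axioms, $\mathrm{G3K}+\Gamma$ is G3K with the equality rules and the rules for $\Gamma$. As usual, a rule includes its contracted instances. Let $\operatorname{Th}(\Gamma)$ be the set of formulas $A$ such that $\vdash x:A$ is derivable in this calculus. We need only one fact about derivations.

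**Theorem 2.1** (cf. [15, 16] and [17, Chapter 11]). *Cut is admissible in $\mathrm{G3K}+\Gamma$, and $A\in\operatorname{Th}(\Gamma)$ iff $A$ is valid in every frame satisfying $\Gamma$.*

The case of infinite $\Gamma$ follows from the finite case by compactness.

**Definition 2.2.** The *premise number* $\operatorname{pn}(\varphi)$ is the least $m$, if there is one, such that $\operatorname{Th}(\Gamma)=\mathsf K\oplus\varphi$ for some finite or infinite set $\Gamma$ of geometric axioms with at most $m$ disjuncts each.

**Remark 2.3.** If $\operatorname{Th}(\Gamma)=\mathsf K\oplus\varphi$, then every model of $\Gamma$ validates $\varphi$. The converse can fail: for instance, adding irreflexivity to G3K does not change its theorems. So a lower bound for the first-order correspondents of $\varphi$ does not by itself bound $\operatorname{pn}(\varphi)$.

### 2.2 Analytic inductive formulas

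We use the classical instance of [13, Definition 55], written in negation normal form as in [7, Section 2.2].

**Definition 2.4.** A formula is *analytic inductive* if, possibly after replacing some variables by their negations, its negation normal form is $\psi(\beta_1,\dots,\beta_s)$, where:

1. the *Skeleton* $\psi$ is built by $\wedge,\vee,\Box$ from placeholders, each used once;
2. each *PIA part* $\beta_t$ is built by $\wedge,\vee,\Diamond$ from literals and constants;
3. the variables can be listed as $p_1,\dots,p_v$ so that, whenever $\neg p_i$ occurs in one conjunct of a conjunction within a PIA part, every literal in the other conjunct is some $p_j$ with $j<i$.

The formula is *definite* if its Skeleton contains no $\wedge$.

**Theorem 2.5** (cf. [12, 6]). *If $\varphi$ is analytic inductive, then $\mathsf K\oplus\varphi$ is the set of formulas valid in all frames which validate $\varphi$.*

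## 3 An upper bound via unfolding

In this section, we count the premises obtained by unfolding the Horn clauses of an analytic inductive formula. The unfolding is the standard computation of minimal valuations, which also underlies [7, Sections 5 and 6]. What we add is the estimate.

**Proposition 3.1.** *If $\varphi$ is analytic inductive and $\|\varphi\|\le N$, then $\operatorname{pn}(\varphi)\le2^{12\cdot3^{N/3}}$.*

*Proof.* By Theorems 2.1 and 2.5, it suffices to define the frames of $\varphi$ by geometric axioms with at most that many disjuncts. Distributing $\vee$ and $\Box$ over $\wedge$ in the Skeleton gives a conjunction of definite formulas, each of which uses every PIA part at most once. We can treat the conjuncts separately, so assume that $\varphi$ is definite.

Then $\varphi$ is refutable in a frame iff some valuation falsifies every PIA part at a designated member of some tuple $\bar x$ satisfying $P(\bar x)$. Here $P$ has one relational atom for each $\Box$ of the Skeleton.

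Distribute $\Diamond$ and $\wedge$ over $\vee$ in the PIA parts, and call the resulting disjuncts *terms*. Discard the terms containing $\bot$. A term is determined by the set of leaves of $\varphi$ which it retains. By Definition 2.4(3), it has at most one negative literal. If that literal is $\neg p_i$, then its other literals are among $p_1,\dots,p_{i-1}$.

The falsity of a term at a member of $\bar x$ is therefore a universal Horn clause. Its body consists of relational atoms and one atom $p_j(y)$ for each positive literal. Its head has the form $p_i(y)$ if the term contains $\neg p_i$, and is $\bot$ if the term has no negative literal.

Fix $\bar x$, and consider the least valuation satisfying the clauses whose head is not $\bot$. By induction on $i$, the value of $p_i$ is defined by a disjunction of $m_i$ pp formulas with parameters $\bar x$, where
$$m_i=\sum_{\text{terms }\tau\text{ containing }\neg p_i}\ \ \prod_{\text{positive occurrences }p_j\text{ in }\tau}m_j .$$
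Let $m$ be the same sum, taken over the terms without negative literals. The clauses are unsatisfiable iff this least valuation violates a clause with head $\bot$, and this is expressed by a disjunction of $m$ pp formulas. So the frames of $\varphi$ are defined by one geometric axiom with antecedent $P$ and $m$ disjuncts.

It remains to bound $m$. Let $c$ be the number of occurrences of constants. Let $a_i$ and $b_i$ be the numbers of negative and positive occurrences of $p_i$, and put $n_i=a_i+b_i\ge1$. Define
$$W_0=2^c,\qquad W_i=W_{i-1}(1+m_i)^{b_i}.$$
When the product $W_i$ is expanded, it has one summand for each set of leaves consisting of constants and positive occurrences of $p_1,\dots,p_i$. That summand is the product of the corresponding $m_j$. Hence $m_i\le a_iW_{i-1}$ and $m\le W_v$.

Writing $w_i=\log_2W_i$, we obtain
$$w_i\le n_iw_{i-1}+a_ib_i .$$
Indeed, if $a_i=0$ then $w_i=w_{i-1}$. Otherwise $1+m_i\le2^{a_i}W_{i-1}$ and $1+b_i\le n_i$.

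Put $N_i=c+n_1+\dots+n_i$. Since $n\le3^{n/3}$ for all natural numbers $n$, we have $w_03^{-N_0/3}\le1$ and
$$w_i3^{-N_i/3}\le w_{i-1}3^{-N_{i-1}/3}+\tfrac14N_i^2\,3^{-N_i/3}.$$
The $N_i$ are strictly increasing and $N_v\le N$, so
$$w_v3^{-N/3}\le1+\tfrac14\sum_{n\ge1}n^23^{-n/3}<12.\qquad\square$$

**Remark 3.2.** Suppose that no term with a negative literal contains another literal, which is the Sahlqvist case of [7]. Then $m_i\le a_i2^c$, and the bound drops to $2^{O(N^2)}$. The second exponential can therefore only come from the dependency order.

## 4 A lower bound for all geometric calculi

In this section, we construct finite frames $G_1,\dots,G_m$ which satisfy certain conditions, and a common subframe $F$ which does not. In Subsection 4.2, we show that $F$ satisfies every geometric axiom with fewer than $m$ disjuncts which holds in all the $G_i$. In Subsection 4.3, we show that every calculus for the logic of these conditions has all its axioms true in the $G_i$. This overcomes the difficulty of Remark 2.3.

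### 4.1 Marked trees and their frames

A *marked tree* is a finite rooted tree, with edges directed away from the root, in which some nodes are marked. Its *height* is the greatest depth of a node, the root having depth $0$. A *morphism* of marked trees preserves the root, the edges and the marks. It therefore preserves depth.

A point $y$ of a frame *carries $T$ over* a point $d$ if some edge-preserving map from $T$ to the frame sends the root to $y$ and every marked node to a point seeing $d$. This is a pp condition on $y$ and $d$.

**Definition 4.1.** An *antichain* is a list $T_1,\dots,T_m$ of marked trees, with $m\ge2$, such that all leaves are marked and there is no morphism $T_i\to T_j$ for $i\ne j$.

For the rest of the section, fix an antichain and a number $h$ such that every $T_i$ has height at most $h-3$. Consider the following frame conditions.

- **(C1)** Every $(h+1)$-high point sees itself.
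- **(C2)** If $x$ is $(h+1)$-high and $xRyRy'$, then $xRy'$.
- **(C3)** No point sees three distinct dead ends.
- **(C4)** If $xRy$ and $yR^hd$, then some successor of $y$ carries one of $T_1,\dots,T_m$ over $d$.

These are geometric axioms with $1$, $1$, $6$ and $m$ disjuncts respectively. For (C3), the axiom says that among any three successors of a point, two are equal or one has a successor.

**Example 4.2.** Let $T_i$ be a path with $i-1$ edges, marked only at its last node, and let $h=m+2$. This is an antichain, since morphisms preserve depth. Condition (C4) says that $xRy$ and $yR^hd$ imply $yR^2d\vee\dots\vee yR^{m+1}d$.

We now define the frames. Let $T_i\otimes T_j$ be the marked tree whose nodes are the pairs in $T_i\times T_j$ with coordinates of equal depth. Its edges are taken coordinatewise, and a pair is marked iff both coordinates are. Both projections are morphisms.

Let $U$ be the marked tree with an unmarked root $u$ and the following immediate subtrees:

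- the trees $T_i\otimes T_j$, for all $i<j$;
- a path with $h-2$ edges, marked only at its last node.

Let $U_i$ be $U$ with a copy of $T_i$ as one more immediate subtree. The trees $U$ and $U_i$ have height $h-1$.

For a marked tree $V$, the frame $V^+$ consists of the nodes and edges of $V$, three new points $r,a,z$, and the following new edges:

- $r$ sees every point, including itself;
- every node of $V$ sees $z$;
- every marked node of $V$ sees $a$.

Its dead ends are exactly $a$ and $z$. Put $F=U^+$ and $G_i=U_i^+$, so that $F$ is a subframe of each $G_i$.

**Lemma 4.3.** *Each $G_i$ satisfies (C1)–(C4), and $F$ does not satisfy (C4).*

*Proof.* In $G_i$, the only $(h+1)$-high point is $r$, and there are two dead ends. This gives (C1)–(C3).

For (C4), let $yR^hd$. Then $y$ is $r$ or $u$. If $y=r$, then its successor $r$ carries every tree over $d$, by the constant map. If $y=u$, then $d\in\{a,z\}$, and the root of the added copy of $T_i$ carries $T_i$ over both points.

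In $F$, we have $rRu$ and $uR^ha$. Suppose that a successor of $u$ carries $T_l$ over $a$, by a map $g$. Every node of $T_l$ has a child or is marked, so the image of $g$ contains no dead end. It does not contain $r$, which is unreachable from $u$. Hence $g$ is a morphism from $T_l$ to an immediate subtree of $U$.

This subtree is not the path, whose only mark has depth $h-2$. So it is some $T_i\otimes T_j$ with $i<j$. Composing $g$ with the projections gives $l=i$ and $l=j$, a contradiction. $\square$

### 4.2 Axioms with few disjuncts

**Lemma 4.4.** *For $i<j$, there is a homomorphism $\rho:G_i\times G_j\to F$ such that $\rho(v,v)=v$ for all $v\in F$.*

*Proof.* Call $(v,w)$ *level* if $v$ is a node of $U_i$ and $w$ is a node of $U_j$ of the same depth. On level pairs, put
$$\rho(v,w)=\begin{cases}v&\text{if }v\in U,\\ w&\text{if }v\notin U\text{ and }w\in U,\\ (v,w)\in T_i\otimes T_j&\text{if }v\notin U\text{ and }w\notin U.\end{cases}$$
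In each case $\rho(v,w)$ is a node of $U$ of that same depth, and it is marked if both $v$ and $w$ are.

Put $\rho(a,a)=a$. Send every other pair having a dead end as a coordinate to $z$. Send all remaining pairs to $r$. Clearly $\rho(v,v)=v$ on $F$.

Let $(v,w)R(v',w')$. Neither $v$ nor $w$ is a dead end. So if $(v,w)$ is not level, its image is $r$, which sees everything. If it is level, there are three cases.

1. $(v',w')=(a,a)$. Then $v$ and $w$ are marked, so $\rho(v,w)$ sees $a$.
2. $(v',w')$ is another pair with a dead end as a coordinate. Its image is $z$, which $\rho(v,w)$ sees.
3. $v'$ and $w'$ are children of $v$ and $w$. If $v=w=u$, then $\rho(v',w')$ has depth $1$, so $u$ sees it. Otherwise neither $v$ nor $w$ is $u$, so $v'\in U$ iff $v\in U$, and $w'\in U$ iff $w\in U$. The same line of the definition then applies to both pairs, and it preserves the edge. $\square$

**Lemma 4.5.** *A geometric axiom with fewer than $m$ disjuncts which holds in $G_1,\dots,G_m$ also holds in $F$.*

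*Proof.* Let a tuple $\bar v$ satisfy the antecedent in $F$. It does so in every $G_i$, and hence satisfies some disjunct there. By the pigeonhole principle, one disjunct $M$ holds of $\bar v$ in both $G_i$ and $G_j$, for some $i<j$. Then $M$ holds in $G_i\times G_j$ of the tuple of pairs $(v,v)$ with $v$ in $\bar v$. Applying $\rho$ shows that $M$ holds of $\bar v$ in $F$. $\square$

### 4.3 From frames to calculi

**Lemma 4.6.** *Let $\Gamma$ be a set of geometric axioms all of whose models satisfy (C1)–(C3). If $G_i$ validates $\operatorname{Th}(\Gamma)$, then $G_i$ satisfies $\Gamma$.*

*Proof.* We show that $G_i$ is a retract of a model of $\Gamma$, starting from a Jankov–Fine formula (cf. [9]). Take a variable $p_v$ for each $v\in G_i$. Let $\delta$ be the conjunction of:

- the statement that exactly one $p_v$ holds;
- $p_v\to\Diamond p_w$, whenever $vRw$;
- $p_v\to\neg\Diamond p_w$, whenever not $vRw$.

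The formula $\chi=p_r\wedge\Diamond^{h+1}\top\wedge\Box\delta$ is true at $r$ in $G_i$ when each $p_v$ denotes $\{v\}$. So $\neg\chi\notin\operatorname{Th}(\Gamma)$. By Theorem 2.1, $\chi$ is true under some valuation at a point $x$ of a frame $H$ satisfying $\Gamma$.

Let $X$ be the set of successors of $x$. By (C1) and (C2), $X$ contains $x$ and is closed under $R$. For $y\in X$, let $\pi(y)$ be the unique $v$ such that $p_v$ holds at $y$. Since $\delta$ holds throughout $X$, the map $\pi:X\to G_i$ is a homomorphism with the *back property*: if $\pi(y)Rw$, then $y$ sees a preimage of $w$. As $\pi(x)=r$, the map is onto.

In $X$, every preimage of $a$ or $z$ is a dead end of $H$ seen by $x$. By (C3), $a$ and $z$ therefore have unique preimages $a'$ and $z'$ in $X$.

Define $\sigma:G_i\to X$ as follows. Put $\sigma(r)=x$, $\sigma(a)=a'$ and $\sigma(z)=z'$, and let $\sigma(u)$ be any preimage of $u$. Then proceed down the tree $U_i$: if $w$ is a child of $v$, use the back property to choose a preimage $\sigma(w)$ of $w$ seen by $\sigma(v)$.

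The map $\sigma$ preserves tree edges by construction. It preserves the edges from $r$ because $x$ sees all of $X$. It preserves the edges into $a$ and $z$ by the back property and the uniqueness of $a'$ and $z'$. Moreover, $\pi\sigma$ is the identity.

Extend $\pi$ to $H$ by sending every point outside $X$ to $r$. The extension is a homomorphism, because no edge leaves $X$ and $r$ sees everything.

Now let $\bar v$ satisfy in $G_i$ the antecedent of an axiom of $\Gamma$. Then $\sigma\bar v$ satisfies it in $H$, so some disjunct holds of $\sigma\bar v$. That disjunct holds of $\pi\sigma\bar v=\bar v$ in $G_i$. $\square$

**Proposition 4.7.** *Let $\varphi$ be an analytic inductive formula whose frames are exactly those satisfying (C1)–(C4).*

1. *If $\operatorname{Th}(\Gamma)=\mathsf K\oplus\varphi$, then every derivation of $\vdash x:\varphi$ in $\mathrm{G3K}+\Gamma$, with or without cut, uses a geometric rule with at least $m$ premises.*
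2. *If $m\ge6$, then $\operatorname{pn}(\varphi)=m$.*

*Proof.* (1) Every model of $\Gamma$ validates $\varphi$, and so satisfies (C1)–(C3). By Lemma 4.3, each $G_i$ validates $\mathsf K\oplus\varphi$. By Lemma 4.6, each $G_i$ satisfies $\Gamma$.

Let $\Gamma_0$ consist of the axioms of $\Gamma$ with fewer than $m$ disjuncts. By Lemma 4.5, $F$ satisfies $\Gamma_0$. By Lemma 4.3, $F$ refutes $\varphi$. So, by Theorem 2.1, $\vdash x:\varphi$ has no derivation in $\mathrm{G3K}+\Gamma_0$, even with cut.

(2) Item (1) gives $\operatorname{pn}(\varphi)\ge m$. By Theorems 2.1 and 2.5, the four axioms (C1)–(C4) give $\operatorname{pn}(\varphi)\le m$. $\square$

## 5 Short axioms with wide rules

In this section, we apply Proposition 4.7 to two families of antichains. The *binary* family gives axioms of linear length. The *ternary* family matches the exponent of Proposition 3.1.

### 5.1 Two families of antichains

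Fix $k\ge2$. For $0\le i<k$, let
$$S_i=\{1,3\}\ \text{ in the binary case},\qquad S_i=\{0,\ 2\cdot3^i,\ 4\cdot3^i\}\ \text{ in the ternary case}.$$

The list $\mathcal T_0$ has two members: a single marked node, and an unmarked root with one marked child.

The list $\mathcal T_{i+1}$ has one member for each choice of trees $T^\ell\in\mathcal T_i$, for $\ell\in S_i$. To build it, take a new root and join it to the root of a copy of each $T^\ell$ by a new path with $\ell$ edges. For $\ell=0$, the two roots are identified. The marks are those of the copies.

All leaves of these trees are marked. The list $\mathcal T_k$ has $2^{2^k}$ members in the binary case and $2^{3^k}$ in the ternary case.

**Lemma 5.1.** *In both cases, $\mathcal T_k$ is an antichain. In the binary case, its members have height at most $3k+1$.*

*Proof.* *Binary case.* By induction, in each member of $\mathcal T_i$ the least depth of a mark is $i$ or $i+1$, and the greatest is $3i$ or $3i+1$. This gives the bound on the height.

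We show by induction that two members of $\mathcal T_i$ related by a morphism come from the same choices. For $i=0$, this holds because depth is preserved.

A member of $\mathcal T_{i+1}$ has two immediate subtrees, a short one ($\ell=1$) and a long one ($\ell=3$). A morphism between two members maps each immediate subtree into a single immediate subtree. Measure depth from the root of the whole tree.

- A short subtree has a mark at depth at most $i+2$, whereas all marks of a long one have depth at least $i+3$.
- A long subtree has a mark at depth at least $3i+3$, whereas all marks of a short one have depth at most $3i+2$.

So short goes to short and long goes to long. The root of $T^\ell$ is the only node at depth $\ell$ in its immediate subtree. The morphism therefore restricts to morphisms between the corresponding trees $T^\ell$, and the induction hypothesis applies.

*Ternary case.* By induction, the members of $\mathcal T_i$ correspond bijectively to the strings $b\in\{0,1\}^{3^i}$, in such a way that the set of depths of marks is
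$$\{2j+b_j:0\le j<3^i\}.$$
A morphism gives an inclusion between two such sets, which forces the strings to be equal. $\square$

### 5.2 The axioms

Let $h$ be the greatest height of a member of $\mathcal T_k$, plus $3$. Conditions (C1)–(C3) are defined, respectively, by
$$\begin{aligned}
\alpha_1&=\Diamond^{h+1}\top\wedge\Box e_1\to e_1,\\
\alpha_2&=\Diamond^{h+1}\top\wedge\Box e_2\to\Box\Box e_2,\\
\alpha_3&=\bigwedge_{3\le t\le5}\Diamond(\Box\bot\wedge e_t)\to\bigvee_{3\le s<t\le5}\Diamond(e_s\wedge e_t).
\end{aligned}$$
Each condition plainly makes its formula valid. For the converses, interpret $e_1$ and $e_2$ as the set of successors of the given point, and $e_3,e_4,e_5$ as singletons of distinct dead ends.

For (C4), put
$$\theta_0=\Diamond p\vee\Diamond\Diamond p,\qquad\theta_{i+1}=\bigwedge_{\ell\in S_i}\Diamond^\ell\theta_i .$$
These formulas are monotone in $p$. By induction on $i$:

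$(*)$ if $p$ is true exactly at $d$, then $\theta_i$ is true at $y$ iff $y$ carries a member of $\mathcal T_i$ over $d$.

The formula $\theta_k$ is exponentially long, so we abbreviate it using variables $q_0,\dots,q_k$. In the binary case, let
$$\Delta=(\theta_0\to q_0)\wedge\bigwedge_{i<k}\big(\Diamond q_i\wedge\Diamond^3q_i\to q_{i+1}\big).$$
In the ternary case, let $\Delta=\theta_0\to D_0$, where
$$D_k=q_k,\qquad D_i=q_i\wedge\big(\Diamond^{2\cdot3^i}q_i\wedge\Diamond^{4\cdot3^i}q_i\to D_{i+1}\big)\quad(i<k).$$
Nesting the implications supplies the conjunct for $\ell=0$ without another occurrence of $q_i$.

**Lemma 5.2.** *In both cases, the following hold in every model.*

1. *If each $q_i$ has the same extension as $\theta_i$, then $\Delta$ is true everywhere.*
2. *If $\Delta$ is true throughout an $R$-closed set $X$, then so is $\theta_k\to q_k$.*

*Proof.* In the binary case, (1) is immediate, and (2) follows by proving $\theta_i\to q_i$ on $X$ by induction on $i$.

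In the ternary case, for (1) we show by downward induction that $\theta_i\to D_i$ is true everywhere. This is clear for $i=k$. If $\theta_i$ holds at a point, then so does $q_i$. If the antecedent of the implication in $D_i$ holds there too, then $\theta_{i+1}$ holds, and hence $D_{i+1}$ holds.

For (2), we show by upward induction that $\theta_i\to D_i$ is true on $X$. This suffices, since $D_i$ implies $q_i$. The case $i=0$ is $\Delta$. Let $\theta_{i+1}$ hold at $y\in X$. By the induction hypothesis and the closure of $X$, the formulas $D_i$, $\Diamond^{2\cdot3^i}q_i$ and $\Diamond^{4\cdot3^i}q_i$ hold at $y$. Hence $D_{i+1}$ holds at $y$. $\square$

Finally, put
$$\alpha_4=\Box\Delta\to\Box(\Diamond^hp\to\Diamond q_k).$$
We denote $\alpha_1\wedge\alpha_2\wedge\alpha_3\wedge\alpha_4$ by $\varphi_k$ in the binary case and by $\psi_k$ in the ternary case.

**Lemma 5.3.** *The formulas $\varphi_k$ and $\psi_k$ are analytic inductive, and each defines (C1)–(C4) for its antichain $\mathcal T_k$. The length of $\varphi_k$ is $O(k)$, and $\|\psi_k\|=3k+23$.*

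*Proof.* The negation normal forms of $\alpha_1,\alpha_2,\alpha_3$ have the shape required by Definition 2.4, with no negative literal inside a conjunction. That of $\alpha_4$ is
$$\Diamond\Delta'\vee\Box(\Box^h\neg p\vee\Diamond q_k),$$
where $\Delta'$, the negation normal form of $\neg\Delta$, is built from literals by $\wedge,\vee,\Diamond$. The negative literals of $\Delta'$ are the $\neg q_i$. When $\neg q_i$ occurs in one conjunct of a conjunction, the literals in the other are among $p,q_0,\dots,q_{i-1}$. So the four conjuncts are definite analytic inductive formulas. They have disjoint variables, so their conjunction is analytic inductive.

It remains to compare $\alpha_4$ with (C4) on a frame satisfying (C2). Suppose that $\alpha_4$ is valid, and let $xRy$ and $yR^hd$. Make $p$ true exactly at $d$, and give each $q_i$ the extension of $\theta_i$. By Lemma 5.2(1), $\Box\Delta$ holds at $x$. Hence $\Diamond\theta_k$ holds at $y$, and $(*)$ gives the conclusion of (C4).

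Conversely, assume (C4). Let $\Box\Delta$ hold at $x$, let $xRy$ and $yR^hd$, and let $p$ hold at $d$. Then $x$ is $(h+1)$-high, so its set $X$ of successors is $R$-closed by (C2). By (C4), $(*)$ and monotonicity, some successor of $y$ satisfies $\theta_k$. This point lies in $X$, so it satisfies $q_k$ by Lemma 5.2(2). Thus $\alpha_4$ is valid.

In the binary case $h\le3k+4$, so $\varphi_k$ has length $O(k)$. In the ternary case, the four conjuncts have $3$, $3$, $12$ and $3k+5$ occurrences of variables and constants. $\square$

### 5.3 The main result

**Theorem 5.4.**

1. *For every $k\ge2$, the analytic inductive formulas $\varphi_k$, of length $O(k)$, and $\psi_k$, with $\|\psi_k\|=3k+23$, satisfy*
$$\operatorname{pn}(\varphi_k)=2^{2^k},\qquad\operatorname{pn}(\psi_k)=2^{3^k}.$$
*For either formula, in any extension of G3K by geometric rules in $R,=$ which proves exactly its logic, every derivation of the formula uses a rule with at least that many premises, even if cut is allowed.*

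2. *Let $B(N)$ be the largest premise number of an analytic inductive formula $\varphi$ with $\|\varphi\|\le N$. For all $N\ge29$,*
$$2^{3^{N/3-9}}\le B(N)\le2^{3^{N/3+3}}.$$

*Proof.* Item (1) follows from Lemmas 5.1 and 5.3 and Proposition 4.7. The upper bound in (2) follows from Proposition 3.1. For the lower bound, take $\psi_k$ with $k=\lfloor(N-23)/3\rfloor$, and note that $k\ge2$ and $k\ge N/3-9$. $\square$

In particular, the worst case among analytic inductive formulas of length at most $n$ is $2^{2^{\Theta(n)}}$. The same method shows that, from six premises on, each additional premise captures new logics.

**Corollary 5.5.** *Every integer $m\ge6$ is the premise number of an analytic inductive formula.*

*Proof.* In Example 4.2, condition (C4) is defined by $\Box(\Diamond^hp\to\bigvee_{i=2}^{m+1}\Diamond^ip)$. Conjoin this formula with $\alpha_1,\alpha_2,\alpha_3$, taken for $h=m+2$, and apply Proposition 4.7. $\square$

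The lower bound also transfers to the axioms from which Kracht [14] obtains structural display rules. In normal form, a *primitive tense axiom* is $A\to B_1\vee\dots\vee B_n$. Here $A$ and the $B_j$ are built from variables and $\top$ by $\wedge$, $\Diamond$ and the converse diamond $\blacklozenge$, and no variable occurs twice in $A$. The associated display rule has one premise for each $B_j$.

**Corollary 5.6.** *Let $k\geq2$. If a set of primitive tense axioms axiomatizes a tense logic whose $\blacklozenge$-free theorems are exactly those of $\mathsf K\oplus\varphi_k$, then one of the axioms has at least $2^{2^k}$ disjuncts.*

*Proof.* The minimal valuations for $A$ assign singletons to the variables of $A$ and the empty set to all others. Hence a primitive axiom with $n$ disjuncts corresponds to a geometric axiom with at most $n$ disjuncts. Let $\Gamma$ be the set of these correspondents. Primitive axioms are Sahlqvist formulas, so the tense logic is complete for the models of $\Gamma$ (cf. [3, Theorem 4.42]). By Theorem 2.1, $\operatorname{Th}(\Gamma)=\mathsf K\oplus\varphi_k$, and Theorem 5.4 applies. $\square$

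## 6 SCAN is not successful on all inductive axioms

In this section, we turn to the conjecture of [7, Section 7.1]. On a modal formula, SCAN [10] has three stages.

1. It puts the negated standard translation into Skolemized clause form.
2. It eliminates the predicate variables by resolution. If this stage terminates, the remaining clauses are equivalent to the original ones with the predicate variables existentially quantified. This is [10, Theorem 2.2], with the Skolem symbols regarded as ordinary symbols.
3. It *unskolemizes*: it rewrites the remaining clauses equivalently as the Skolem form of a first-order sentence, and restores the existential quantifiers.

When the Skolem symbols are a constant $c$ and a unary function $f$, success in the last stage requires the remaining clauses to be equivalent to
$$\forall y\,\eta(c,y,f(y))\tag{1}$$
for some first-order formula $\eta(x,y,w)$ in $R,=$. We allow arbitrary quantifiers in $\eta$, so our argument does not depend on how the rewriting is attempted.

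Consider the formula
$$\iota=p\wedge\Box(\Box p\to q)\to\Diamond(q\wedge\Diamond q).$$
It is inductive in the sense of [12]. Its consequent is positive, and its antecedent is a conjunction of box-formulas with heads $p$ and $q$, the only dependency being $p<q$.

**Proposition 6.1.** *No terminating run of the first two stages of SCAN on $\iota$ yields clauses equivalent to a sentence of the form (1). Hence SCAN is not successful on $\iota$.*

*Proof.* The first stage produces the clauses
$$\begin{gathered}
P(c),\qquad\neg cRy\vee yRf(y)\vee Q(y),\qquad\neg cRy\vee\neg P(f(y))\vee Q(y),\\
\neg cRy\vee\neg Q(y)\vee\neg yRy'\vee\neg Q(y').
\end{gathered}$$
Write $E(y)$ for $yRf(y)\wedge f(y)\ne c$. The least solution of the first three clauses is $P=\{c\}$ and $Q=\{y:cRy\wedge\neg E(y)\}$. The fourth clause is negative in $Q$. So every output of the second stage is equivalent to
$$\forall y\forall y'\,\big(cRy\wedge cRy'\wedge yRy'\to E(y)\vee E(y')\big).\tag{2}$$

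Take the frame on $\{c,1,2\}$ with edges $cR1$, $cR2$, $1R2$ and $2R1$. Let $f_0$ be the constant function with value $c$. Let $f_1$ differ from $f_0$ only by $f_1(1)=2$, and let $f_2$ differ from $f_0$ only by $f_2(2)=1$. Then (2) holds for $f_1$ and $f_2$, and fails for $f_0$.

At each argument, however, $f_0$ agrees with $f_1$ or with $f_2$. So a sentence of the form (1) which holds for $f_1$ and $f_2$ also holds for $f_0$. $\square$

**Remark 6.2.** Like every inductive formula, $\iota$ has a first-order correspondent. The proposition says that reversing Skolemization cannot produce it. The subformula $\Box p$ puts a Skolem function into the clauses defining $Q$, and the last clause uses $Q$ twice. This does not happen in the two cases where SCAN is known to succeed. In [7] all Skolem symbols are constants, and for Sahlqvist formulas [11] the clauses defining the minimal valuations contain no proper Skolem functions.

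## 7 Conclusions and future work

**Main contributions.** For analytic inductive axioms with $N$ occurrences of variables and constants, the worst-case number of premises needed in a geometric extension of G3K in the vocabulary $R,=$ is $2^{\Theta(3^{N/3})}$. Plain unfolding attains this bound, and no other choice of rules for the same logic improves on it. We also showed that the success of SCAN, with the usual unskolemization, does not extend to all inductive formulas.

**Related work.** The closest earlier work is [7], which proves termination and correctness of MASSA without addressing the optimality of its output. The characterizations in [14, 13] determine which axioms can be captured by structural display rules, whereas our question is how wide the rules must be. Balbiani, Fernández-Duque, Herzig and Iliev [1] prove lower bounds in the opposite direction, on modal axioms defining a given frame property. Calautti, Console and Pieris [4] characterize axiomatizability by disjunctive existential rules with bounded numbers of variables and disjuncts. There the class of models is fixed, while here only its modal logic is fixed.

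Several of our tools are known. The blow-up caused by unfolding nonrecursive definitions is familiar in database theory (see [5, 2]), and the binary formula $\Delta$ uses that device. The pigeonhole argument of Lemma 4.5 is a variant of McKinsey's classical argument on disjunctions and direct products [18]. The formula $\chi$ in Lemma 4.6 follows Jankov and Fine [9]. The new ingredient is the family $F,G_1,\dots,G_m$, for which the product argument and the retraction of Lemma 4.6 work together. This turns the size of one unfolding into a lower bound for every geometric calculus for the logic.

The restriction to $R$ and $=$ matters. Dyckhoff and Negri [8] obtain geometric theories by adding predicate symbols which name subformulas, and our lower bound does not apply to such extensions. Nor does it cover the systems of rules considered in [7, Section 7.1].

**Future prospects.** Our frames are not transitive, and we do not know whether the doubly exponential bound persists above $\mathsf{K4}$ or $\mathsf{S4}$. It would also be useful to find the exact growth rate in the Sahlqvist case of Remark 3.2, and to characterize the inductive formulas on which SCAN can unskolemize.

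## References

[1] P. Balbiani, D. Fernández-Duque, A. Herzig and P. Iliev. Frame-validity games and lower bounds on the complexity of modal axioms. arXiv:1808.05051.

[2] M. Benedikt and G. Gottlob. The impact of virtual views on containment. *Proc. VLDB Endowment* 3, 2010.

[3] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[4] M. Calautti, M. Console and A. Pieris. Finite axiomatizability by disjunctive existential rules. arXiv:2508.11946.

[5] S. Chaudhuri and M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. System Sci.* 54, 1997.

[6] W. Conradie and A. Palmigiano. Algorithmic correspondence and canonicity for distributive modal logic. *Ann. Pure Appl. Logic* 163, 2012.

[7] A. De Domenico, G. Greco and A. Palmigiano. Algorithmic correspondence and analytic rules. arXiv:2203.14147, extended version.

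[8] R. Dyckhoff and S. Negri. Geometrisation of first-order logic. *Bull. Symb. Logic* 21, 2015.

[9] K. Fine. An ascending chain of S4 logics. *Theoria* 40, 1974.

[10] D. M. Gabbay and H. J. Ohlbach. Quantifier elimination in second-order predicate logic. In *Proc. KR'92*, 1992.

[11] V. Goranko, U. Hustadt, R. A. Schmidt and D. Vakarelov. SCAN is complete for all Sahlqvist formulae. In *Relational and Kleene-Algebraic Methods in Computer Science*, LNCS 3051, 2004.

[12] V. Goranko and D. Vakarelov. Elementary canonical formulae: extending Sahlqvist's theorem. *Ann. Pure Appl. Logic* 141, 2006.

[13] G. Greco, M. Ma, A. Palmigiano, A. Tzimoulis and Z. Zhao. Unified correspondence as a proof-theoretic tool. *J. Logic Comput.* 28, 2018.

[14] M. Kracht. Power and weakness of the modal display calculus. In *Proof Theory of Modal Logic*, Kluwer, 1996.

[15] S. Negri. Proof analysis in modal logic. *J. Philos. Logic* 34, 2005.

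[16] S. Negri. Kripke completeness revisited. In *Acts of Knowledge: History, Philosophy and Logic*, College Publications, 2009.

[17] S. Negri and J. von Plato. *Proof Analysis*. Cambridge University Press, 2011.

[18] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symb. Logic* 8, 1943.
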